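\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\tT}{\bs{\mathcal T}}
\newcommand{\tX}{\bs{\mathcal X}}
\newcommand{\mA}{\bs A}\newcommand{\mB}{\bs B}\newcommand{\mC}{\bs C}
\newcommand{\mD}{\bs D}\newcommand{\mS}{\bs S}
\newcommand{\va}{\bs a}\newcommand{\vb}{\bs b}\newcommand{\vc}{\bs c}
\newcommand{\ve}{\bs e}\newcommand{\vv}{\bs v}
\newcommand{\spark}{\operatorname{spark}}
\newcommand{\col}{\operatorname{col}}

\begin{document}

\title{Dictionary-based Tensor Decomposition, Fiber by Fiber}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To explain why a dictionary makes low-rank tensor approximation well posed, we
give an elementary proof of the existence theorem of Cohen and Gillis, under its
original hypotheses. The proof rests on one inequality, which follows from the
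definition of the distance to a subspace. It uses neither the closedness of the
set of matrices of rank at most one nor the singular values of a Khatri-Rao
product, and it bounds each component with the optimal constant. We also treat
the three accompanying uniqueness statements. Two of them are false as printed,
and we prove them in corrected form.
\end{abstract}

\section{Introduction}

In many source separation problems, the signatures of the sources are known to
come from a library, such as a catalogue of spectra. For multiway data, Cohen
and Gillis~\cite{CG} model this situation by the dictionary canonical polyadic
decomposition (DCPD), a sum of $R$ rank-one tensors whose second-mode vectors
are picked from the library.

An unconstrained sum of rank-one tensors may have no best fit to the data,
because its terms can grow without bound while cancelling each
other~\cite{dSL}. It is proved in~\cite[Proposition~4]{CG} that a best DCPD
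always exists if any $R$ elements of the library are linearly independent. That
paper labels none of its four propositions as a theorem. We take this one as its
main theorem, and we cover the other three, on uniqueness, as well.

In this paper, the model is read one fiber at a time. The products of the
unknown entries are then simply the coordinates of the fibers in a basis.
Coordinates are unique, which gives identifiability. Coordinates of bounded
vectors are bounded, which gives existence.

\section*{Outline and contributions}
Once the model and the earlier proofs have been recalled, we do the following.
\begin{itemize}
\item Prove the existence theorem at full strength from a single elementary
inequality (Section~\ref{sec-exist}, which is independent of the other proofs).
\item Deduce the optimal bound on each component, and remove the assumption
that no atom is used twice.
\item Prove the uniqueness statements, after correcting Propositions~1 and~3
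of~\cite{CG}. These two cannot be proved at their printed strength, since they
have a counterexample (Section~\ref{sec-counter}).
\item Show that the spark condition in the existence theorem is sharp
(Section~\ref{sec-sharp}).
\end{itemize}
Propositions~1 to~4 are numbered as in the arXiv version of~\cite{CG}. No proof
below relies on a cited result.

\section*{Notation and Vocabulary}
All arrays are real, $\|\cdot\|$ is the Euclidean (Frobenius) norm, $\otimes$ is
the outer product, and the $\ve_i$ are canonical basis vectors. A matrix $\mA$
has columns $\va_r$, entries $a_{kr}$ and column space $\col(\mA)$.

A \textbf{canonical polyadic decomposition} (CPD) with $R$ terms of a
$K\times L\times M$ tensor is an expression
$\tX=\sum_{r=1}^R\va_r\otimes\vb_r\otimes\vc_r$, and $\mA,\mB,\mC$ are its
\textbf{factors}. The \textbf{fiber} $\bs x_{km}\in\mathbb R^L$ is obtained from
$\tX$ by fixing the first index to $k$ and the third to $m$. The
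\textbf{Khatri-Rao product} $\mA\odot\mC$ is the $KM\times R$ matrix with entry
$a_{kr}c_{mr}$ in row $(k,m)$ and column $r$.

A \textbf{dictionary} is a matrix $\mD\in\mathbb R^{L\times d}$ with $d\ge R$,
whose columns are called \textbf{atoms}. Its \textbf{spark} is the size of a
smallest linearly dependent family of atoms, or $+\infty$ if there is none.

\section{Dictionary CPD: The Model and Its Fibers}

A selection is a matrix $\mS\in\{0,1\}^{d\times R}$ with a single $1$ in each
column. It has full column rank exactly when no atom is used twice. A DCPD is a
CPD whose second factor is $\mB=\mD\mS$ for some selection. Given data $\tT$,
the approximation problem is
\begin{equation}\label{problem}
\min_{\mA,\mS,\mC}\ \|\tT-\tX\|^2,\qquad
\tX=\sum_{r=1}^R\va_r\otimes\vb_r\otimes\vc_r,\quad \mB=\mD\mS .
\end{equation}
The fibers of the model are
\begin{equation}\label{fiber}
\bs x_{km}=\sum_{r=1}^R (a_{kr}c_{mr})\,\vb_r .
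\end{equation}

A DCPD is called unique if every other DCPD of the same tensor with $R$ terms
differs from it only by a permutation of the terms and by scalings
$(\va_r,\vc_r)\mapsto(\alpha_r\va_r,\vc_r/\alpha_r)$. The matrix model is
$\bs Y=\mA(\mD\mS)^T$, and there only permutations are allowed.

\section{Related works}

\subsection{Earlier proofs for the dictionary model}
Cohen and Gillis give two proofs of existence, both already short. The first
shows that the set of model tensors with a fixed $\mB$ is closed. It quotes the
closedness of the matrices of rank at most one, deduces that Khatri-Rao products
form a closed set, and transports this set by means of a pseudo-inverse of
$\mB$. The final compactness step is left implicit. The second proof normalizes
the columns of $\mA$, unfolds the tensor, and establishes the singular value
inequality $\sigma_R(\mA\odot\mB)\ge\sigma_R(\mB)$ in order to bound $\mC$.

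We keep the outer steps of the second proof: fix $\mS$, fix the scaling, and
compare with the zero tensor. The simplification lies in the estimate between
these steps. The later paper~\cite{Cohen} refers to~\cite{CG} for the result,
and we know of no other proof written for this model.

\subsection{Existence for constrained tensor decompositions}
The principle that a well-conditioned factor prevents divergence is not new.
Krijnen, Dijkstra and Stegeman~\cite{KDS} showed that the factors become nearly
rank deficient when no best CPD exists, and that an optimum exists if one factor
is orthonormal; see also~\cite{Sor}. Lim and Comon~\cite[Theorem~4.3]{LC} obtain
existence from a Gram matrix estimate when the product of the three coherence
bounds is below $1/R$. Neither constraint is available in~\eqref{problem}, where
atoms may be highly correlated. The quantity $\delta_r$ used below is the
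familiar leave-one-out distance, which appears for instance in the smoothed
analysis of tensor decompositions~\cite{BCMV}.

\subsection{Joint sparse recovery}
Uniqueness in the matrix model is the full-rank case of joint sparse recovery.
There the threshold $\spark(\mD)>R+1$ is known: see Chen and Huo~\cite{CH} for
sufficiency and Davies and Eldar~\cite{DE} for sharpness. The subspace argument
in Proposition~\ref{p1} is the one behind the MUSIC-type method of Feng and
Bresler~\cite{FB}, and it is also the one intended in~\cite{CG}. We claim no
novelty for it, nor for the deductions of Propositions~\ref{p2}
and~\ref{p3}(i), which follow~\cite{CG}.

\section{Identifiability and existence}

\subsection{Matrix case}
The uniqueness proofs in~\cite{CG} need the following property of the selection:
\begin{equation}\label{H}
\text{no unselected atom lies in }\col(\mB).
\end{equation}
It holds if $\spark(\mD)>R+1$, since such an atom would form a dependent family
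with the at most $R$ selected ones. It does not follow from the hypothesis
$\spark(\mD)>R$ made in~\cite{CG}.

\begin{proposition}\label{p1}
Let $\spark(\mD)>R$ and let $\bs Y=\mA(\mD\mS)^T$ have rank $R$. This
factorization is unique if and only if~\eqref{H} holds. In particular, it is
unique if $\spark(\mD)>R+1$.
\end{proposition}
\begin{proof}
In any such factorization of $\bs Y$, the span of the $R$ selected atoms
contains the $R$-dimensional row space of $\bs Y$, so these atoms are a basis of
it. Under~\eqref{H} this space contains only $R$ atoms, so $\mS$ is determined
up to order. The rows of $\mA$ are then the coordinates of the rows of $\bs Y$.

Conversely, let $\bs d=\sum_r\lambda_r\vb_r$ be an unselected atom. It is
nonzero, so we may assume $\lambda_1\ne0$. Replacing $\vb_1$ by $\bs d$ gives
another basis of the row space, hence a factorization with a different set of
atoms.
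\end{proof}

\subsection{Uniqueness for tensors}
When the unconstrained CPD is unique, the statement of~\cite{CG} needs no
change.

\begin{proposition}\label{p2}
If $\tT$ has a DCPD with $R$ terms, if its CPD with $R$ terms is unique up to
permutation and scaling, and if no two atoms are collinear, then the DCPD is
unique.
\end{proposition}
\begin{proof}
Two DCPDs are two CPDs, so after a permutation they differ only by scalings.
Corresponding atoms are collinear, hence identical.
\end{proof}

Otherwise, Proposition~\ref{p1} can be applied to the fibers. Part~(ii) below
shows how much remains true under the printed hypothesis
of~\cite[Proposition~3]{CG}.

\begin{proposition}\label{p3}
Let $\spark(\mD)>R$, and consider a DCPD in which $\mS$ and $\mA\odot\mC$ have
full column rank. It is unique in each of the following cases:
\begin{enumerate}
\item[(i)] condition~\eqref{H} holds, for instance because $\spark(\mD)>R+1$;
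\item[(ii)] $K,M,R\ge2$ and $(\mA,\mC)$ lies outside a Lebesgue null set that
depends only on $\mD$ and $\mS$.
\end{enumerate}
\end{proposition}
\begin{proof}
By~\eqref{fiber}, the fibers are the rows of $(\mA\odot\mC)\mB^T$, a matrix of
rank $R$. In case~(i), Proposition~\ref{p1} determines, up to order, the atoms
and all the products $a_{kr}c_{mr}$. These products form the nonzero matrices
$\va_r\vc_r^T$, which determine $\va_r$ and $\vc_r$ up to scaling.

For~(ii), coordinates in a basis being unique, we only have to exclude a second
DCPD $(\mA',\mS',\mC')$ with a different set of atoms. Its factor
$\mB'=\mD\mS'$ is a basis of $\col(\mB)$, so $\mB=\mB'\bs G$ for an invertible
$\bs G$ determined by $\mS$ and $\mS'$. Comparing coordinates of the fibers
gives
\[
\va'_q{\vc'_q}^T=\sum_{r=1}^R g_{qr}\,\va_r\vc_r^T\qquad(1\le q\le R).
\]
Some atom of $\mB$ is absent from $\mB'$, and no two atoms are collinear since
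$\spark(\mD)>2$. Hence $\bs G$ has more than $R$ nonzero entries, and some row
$q$ contains two of them, $g_{qi}$ and $g_{qj}$. For this $q$, the leading
$2\times2$ minor of the right-hand side must vanish. That minor is a nonzero
polynomial in $(\mA,\mC)$: it equals $g_{qi}g_{qj}$ when $\va_i=\ve_1$,
$\vc_i=\ve_1$, $\va_j=\ve_2$, $\vc_j=\ve_2$ and the other columns are zero. Its
zero set is therefore null, and there are finitely many $\mS'$.
\end{proof}

\subsection{Existence of a best approximation}\label{sec-exist}
We now come to the main theorem.

\begin{proposition}[Cohen and Gillis]\label{p4}
Let $\spark(\mD)>R$ and restrict $\mS$ to have full column rank. Then the
minimum in~\eqref{problem} is attained for every $\tT$.
\end{proposition}
\begin{proof}
There are finitely many selections, so fix one. Its atoms are linearly
independent, so the distance $\delta_r$ from $\vb_r$ to the span of the other
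selected atoms is positive. By the definition of $\delta_r$, a linear
combination of these atoms in which $\vb_r$ has coefficient $t$ has norm at
least $\delta_r|t|$. In particular, \eqref{fiber} gives
$\|\bs x_{km}\|\ge\delta_r|a_{kr}c_{mr}|$. Squaring and summing over $k$ and $m$
yields
\begin{equation}\label{key}
\|\tX\|\ \ge\ \delta_r\,\|\va_r\|\,\|\vc_r\|\qquad(1\le r\le R).
\end{equation}

Without changing $\tX$, we can rescale so that $\|\va_r\|=\|\vc_r\|$ for all
$r$, setting both vectors to zero if one is zero. Since $\mA=0$, $\mC=0$ is
feasible, we can also require $\|\tT-\tX\|\le\|\tT\|$. These conditions define a
nonempty closed set of pairs $(\mA,\mC)$. On it $\|\tX\|\le2\|\tT\|$,
so~\eqref{key} gives $\|\va_r\|^2=\|\vc_r\|^2\le2\|\tT\|/\delta_r$. The set is
therefore compact, and the continuous cost attains its minimum on it.
\end{proof}

Both earlier proofs also end with the extreme value theorem. The chain of
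closedness statements in the first, and the unfolding and singular value
estimate in the second, are replaced here by the two sentences that lead
to~\eqref{key}.

The proof applies verbatim when $\mA$ and $\mC$ are constrained to be
nonnegative. It also applies in any order $N\ge2$: the coefficient of $\vb_r$ in
a fiber is a product of $N-1$ entries, so~\eqref{key} holds with a product of
$N-1$ norms, and these can be made equal by rescaling.

The shorter route also gives a sharper constant. A minimizer $\tX$ is the best
of its own multiples, so it is orthogonal to $\tT-\tX$ and $\|\tX\|\le\|\tT\|$.
Every minimizer thus satisfies
\begin{equation}\label{bound}
\|\va_r\|\,\|\vc_r\|\le\|\tT\|/\delta_r ,
\end{equation}
where $\delta_r=\min\{\|\mB\bs t\|:t_r=1\}\ge\sigma_R(\mB)$. The constant is
optimal for every $\mB$ and $r$. Indeed, take $\bs t$ attaining this minimum,
and set $\va_q=t_q\ve_1$ and $\vc_q=\ve_1$ for all $q$. For $\tT=\tX$, this is a
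minimizer with equality in~\eqref{bound}.

\subsection{Repeated atoms}
It is pointed out in~\cite{CG} that applications may need several components
with the same atom. For third-order tensors without sign constraints, the same
argument covers this case.

\begin{proposition}\label{p5}
If $\spark(\mD)>R$, the minimum in~\eqref{problem} over all selections, with or
without repetition, is attained for every $\tT$.
\end{proposition}
\begin{proof}
Fix $\mS$. For each atom $\bs d_j$ that it uses, let $\eta_j>0$ be the distance
from $\bs d_j$ to the span of the other atoms used, and let $\bs Z_j$ be the sum
of the $\va_r\vc_r^T$ over the $n_j$ indices $r$ that select $\bs d_j$. The
coefficient of $\bs d_j$ in $\bs x_{km}$ is the $(k,m)$ entry of $\bs Z_j$, so
$\|\tX\|\ge\eta_j\|\bs Z_j\|$ as before. Since $\bs Z_j$ has rank at most $n_j$,
its singular value decomposition, padded with zero terms, lets us rechoose these
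$n_j$ pairs so that $\|\va_r\|^2=\|\vc_r\|^2\le\|\bs Z_j\|$, without changing
$\bs Z_j$. Together with $\|\tT-\tX\|\le\|\tT\|$, these conditions again define
a nonempty compact set on which the infimum is unchanged.
\end{proof}

\section{Examples at the two spark thresholds}

\subsection{Uniqueness can fail when the spark is $R+1$}\label{sec-counter}
Take $R=2$ and $\mD=[\ve_1,\ \ve_2,\ \ve_1+\ve_2,\ \ve_3]\in\mathbb R^{3\times4}$.
Both the spark and the rank of $\mD$ equal $3>R$. However,
\[
\ve_1\ve_1^T+\ve_2\ve_2^T=(\ve_1-\ve_2)\,\ve_1^T+\ve_2\,(\ve_1+\ve_2)^T
\]
gives two factorizations of a rank-two matrix, with nonzero coefficient vectors
and different pairs of atoms. This contradicts Proposition~1 of~\cite{CG} as
printed. Taking the outer product of both sides with a vector $\bs w\ne0$ gives
two DCPDs of a rank-two tensor. In both, $\mA\odot\mC$ has full column rank and
no factor has a zero column, which contradicts Proposition~3 of~\cite{CG} as
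printed.

\subsection{Existence fails when the spark is between $3$ and $R$}\label{sec-sharp}
The next construction adapts Strassen's tensor and its classical border rank
expression~\cite{Str} to a given dictionary.

\begin{proposition}\label{p6}
Let $3\le\spark(\mD)\le R$ and $K,M\ge R$. Then for some $\tT$ the infimum
in~\eqref{problem} is not attained, whether or not repeated atoms are allowed.
\end{proposition}
\begin{proof}
Let $s=\spark(\mD)$. Choose $R$ distinct atoms such that $\vb_1,\dots,\vb_s$ are
dependent. By minimality of $s$, we have $\vb_s=\sum_{r<s}\vv_r$, where each
$\vv_r$ is a nonzero multiple of $\vb_r$ and the $\vv_r$ are independent. As
$n\to\infty$, the feasible tensors
\[
\sum_{r<s}(n\ve_s+\ve_r)\otimes\vv_r\otimes(\ve_s+\tfrac1n\ve_r)
-n\,\ve_s\otimes\vb_s\otimes\ve_s+\sum_{r>s}\ve_r\otimes\vb_r\otimes\ve_r
\]
converge to
\[
\tT=\sum_{r<s}\left(\ve_r\otimes\vv_r\otimes\ve_s+\ve_s\otimes\vv_r\otimes\ve_r\right)
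+\sum_{r>s}\ve_r\otimes\vb_r\otimes\ve_r .
\]
The infimum is therefore zero. Suppose that
$\tT=\sum_{r=1}^R\va_r\otimes\vb'_r\otimes\vc_r$. Discarding the first and third
indices beyond $R$, we may assume $K=M=R$.

The slice of $\tT$ with first index $k$ is $\vv_k\ve_s^T$ if $k<s$, it is
$\sum_{r<s}\vv_r\ve_r^T$ if $k=s$, and it is $\vb_k\ve_k^T$ if $k>s$. These $R$
matrices are linearly independent. They also equal
$\sum_r a_{kr}\vb'_r\vc_r^T$, so $\mA$ is invertible and no $\vb'_r$ is zero.
Since $\tT$ is symmetric in its first and third indices, $\mC$ is invertible
too.

Choose $\bs u$ with $\bs u^T\vb'_r\ne0$ for all $r$. The matrix whose $(k,m)$
entry is the inner product of $\bs u$ with the fiber $\bs t_{km}$ of $\tT$
equals $\mA\operatorname{Diag}({\mB'}^T\bs u)\,\mC^T$, so it is invertible. But
$s\ge3$, so its first two rows are both multiples of $\ve_s^T$, a contradiction.
\end{proof}

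For $K,M\ge R$ and a dictionary without zero or collinear atoms, the condition
$\spark(\mD)>R$ is thus necessary and sufficient for every tensor to have a best
approximation.

\section{Conclusions}

Reading the DCPD fiber by fiber reduces the existence theorem of Cohen and
Gillis to inequality~\eqref{key} and the extreme value theorem. It also
separates two thresholds: (i) existence uses that each atom lies outside the
span of $R-1$ others, that is, $\spark(\mD)>R$, while (ii) guaranteed uniqueness
uses that it lies outside the span of $R$ others, that is, $\spark(\mD)>R+1$. A
natural next question is existence for the flexible models of~\cite{CG}, where
$\mB$ is only penalized for leaving the dictionary and the distances $\delta_r$
may tend to zero.

\end{document}
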